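\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{Contracting tanh echo state networks of a given size\\
have bounded memory on binary inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Echo state networks remain universal under the standard condition that the spectral norm of the reservoir matrix makes the state equation a contraction. This paper proves lower bounds for such networks that hold for linear readouts of any magnitude. Fix the number $N$ of tanh neurons, a contraction constant $r<1$, and a finite input alphabet. Then the inputs older than $k$ steps account for at most a fraction $Kk^\nu r^k$ of the range of the output, with $K$ and $\nu$ independent of all the weights. The same method shows that two neurons with the echo state property can outperform any prescribed number of neurons that satisfy the spectral norm condition. Both results hold for a class of analytic sigmoids that includes $x/\sqrt{1+x^2}$. For that sigmoid, the longest memory of a contracting network on binary inputs, at a fixed $r<1$, is finite but is not bounded by any primitive recursive function of $N$. For tanh it is at least exponential, and for the piecewise linear sigmoid it is infinite with two neurons.
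\end{abstract}

\section{Introduction}

A recurrent network used as a filter has to meet two competing demands. It must forget its initial state, and it must retain the inputs on which the desired output depends. For an {\bfi echo state network (ESN)}
\begin{equation}\label{esn}
\bx_t=\sigma(A\bx_{t-1}+Cz_t+\zeta),\qquad y_t=W\bx_t,
\end{equation}
the first demand is commonly met by imposing the {\bfi contraction condition}
\begin{equation}\label{jaeger}
L_\sigma\|A\|_2<1,
\end{equation}
where $L_\sigma$ is the Lipschitz constant of the activation function \cite{Jaeger01}. Grigoryeva and Ortega proved that \eqref{jaeger} yields the echo state and fading memory properties \cite[Corollary 3.2]{GO}, and that ESNs uniformly approximate all fading memory filters with bounded inputs \cite[Theorem 4.1]{GO}. They also stressed that fading memory is a topological notion, which prescribes no speed of forgetting. Gonon and Ortega \cite{GonO} later showed that the approximants can be chosen with the echo state property. It follows easily from their construction that ESNs are still universal when $L_\sigma\|A\|_2\le r$, however small $r>0$ is (Proposition \ref{universal}).

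Networks whose states forget at the rate $r^k$ can therefore imitate filters that forget arbitrarily slowly. This is possible because both the number of neurons and the readout $W$ are free, and a large readout can magnify a faint trace of the remote past. We ask how much of this work the readout can do when the number of neurons is fixed.

The estimates that we know of do not decide this question. Truncation bounds for stable recurrent models, such as those in \cite{MH}, are proportional to the Lipschitz constant of the readout. The inverse approximation theorem in \cite{WLL} derives exponential decay of memory from stability and boundedness assumptions on the approximating weights. The capacity bounds in \cite{Jaeger02,Dambre} allow any linear readout, but they limit how many functions of the past can be recovered and not how far back these functions look.

Our main result is that {\it for the hyperbolic tangent and similar analytic sigmoids, and for inputs from a finite alphabet, a bound on the output can take the place of a bound on the readout}. Let $\omega_k(H)$ be the largest change in the output $H$ that can be caused by altering all but the $k$ most recent inputs. For networks with $N$ neurons and $L_\sigma\|A\|_2\le r<1$ we prove that
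\begin{equation}\label{main}
\omega_k(H)\le K\,k^\nu r^k\,\omega_0(H),\qquad k\ge1,
\end{equation}
where $K$ and $\nu$ depend only on $\sigma$, $N$, $r$, and the size of the alphabet. A companion counting bound covers the whole range \eqref{jaeger}. It implies that for each $N$ there is a two-neuron ESN with the echo state property that $N$ neurons satisfying \eqref{jaeger} approximate hardly better than the zero filter does. The two-neuron networks meet the weaker criterion of Buehner and Young \cite{BY}. Thus the lack of sharpness of \eqref{jaeger} noted in \cite[Remark 3.3]{GO} has an unbounded cost in neurons.

By \eqref{main}, there is a longest lag at which a contracting network of a given size can hold half of its output range on binary inputs. A delay line suggests that this lag is about $N$. We show that {\it for the sigmoid $x/\sqrt{1+x^2}$ it has no primitive recursive bound in $N$}. In particular, in the generality in which we prove \eqref{main}, the constants $K$ and $\nu$ cannot both be given primitive recursive bounds.

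The proof of \eqref{main} regards the states reached after all input words as analytic functions of the weights. Their differences generate a finitely generated module, and a division theorem expresses each difference through the generators with controlled coefficients. The readout is applied only after this has been done. The use of Noetherianity to obtain estimates that are uniform in parameters goes back to Bautin \cite{Bautin} and was developed by Fran\c{c}oise and Yomdin \cite{FY}. The long memory example adapts an idea of Benedikt, Duff, Sharad, and Worrell \cite{BDSW}, who simulated counter programs by polynomial automata, with a register that vanishes after an illegal step. The new point here is that an exact simulation can be carried out by sigmoidal neurons under an arbitrarily strong contraction.

The material is arranged as follows.
\begin{itemize}
\item Section \ref{s:setting} fixes the notation and the class of activation functions, and records that contracting ESNs are universal.
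\item Section \ref{s:families} proves the readout-independent estimates for general analytic families of reservoir systems.
\item Section \ref{s:price} applies them to ESNs and derives the lower bounds on the number of neurons.
\item Section \ref{s:horizon} constructs contracting networks with very long memory.
\end{itemize}
The auxiliary proofs are collected in the appendices. All the statements concern noise-free networks in exact arithmetic.

\section{Contracting networks and their memory}\label{s:setting}

\subsection{Notation}

\paragraph{Inputs and functionals.}
Vectors carry the Euclidean norm and matrices the spectral norm. Inputs take values in a compact set $Z\subset\R^n$, and a {\bfi past} is an element $\bz=(\ldots,z_{-1},z_0)$ of $Z^{\Zm}$. The inputs are called {\bfi binary} when $Z=\{-1,1\}$. As in \cite[Section 2]{GO}, we identify causal and time-invariant fading memory filters with functionals $H:Z^{\Zm}\to\R$ that are continuous in the product topology. Distances between functionals are measured in the supremum norm $\|\cdot\|_\infty$. For $k\ge0$ we set
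\[
\omega_k(H):=\sup\left\{|H(\bz)-H(\bz')|\ :\ \bz,\bz'\in Z^{\Zm},\ z_t=z'_t\text{ for }-k<t\le0\right\}.
\]
In particular, $\omega_0(H)=\max H-\min H$. Finite words over $Z$ are written in chronological order, and $\bz w$ is the past obtained by appending the word $w$ to $\bz$.

\paragraph{Networks.}
The activation $\sigma$ is always a Lipschitz {\bfi squashing function}, that is, it is non-decreasing with limits $\pm1$ at $\pm\infty$. It acts on vectors componentwise. Under \eqref{jaeger}, the system \eqref{esn} has one solution for each past, and $H(\bz):=W\bx_0$ is continuous \cite[Theorem 3.1(ii)]{GO}. For $0<r<1$, let $\cE_\sigma(N,r)$ be the set of functionals of the networks with at most $N$ neurons, scalar output, and $L_\sigma\|A\|_2\le r$. The weights $C$, $\zeta$, and $W$ are unrestricted. We write
\[
\cE_\sigma(N):=\bigcup_{0<r<1}\cE_\sigma(N,r).
\]
These sets are invariant under multiplication by scalars. Adding idle neurons, we may always assume that there are exactly $N$ of them.

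\subsection{Universality and activation functions}

The following consequence of \cite{GonO} shows that the contraction condition can affect only the size of an approximant and not its existence.

\begin{proposition}\label{universal}
Let $Z$ be a closed ball centered at the origin and let $0<r<1$. Then $\bigcup_N\cE_\sigma(N,r)$ is dense in the space of fading memory functionals.
\end{proposition}

Since $C$ and $\zeta$ are unrestricted, a neuron can be driven arbitrarily far into saturation. The next definition asks that this limit be reached analytically.

\begin{definition}\label{saturation}
The function $\sigma$ is {\bfi analytic up to saturation} if there are a real analytic function $\Sigma:\R^2\to\R$ and a compact interval $I$ such that:
\begin{description}
\item[(i)] $|\Sigma(\vartheta,a)|\le1$ and $|\partial_a\Sigma(\vartheta,a)|\le L_\sigma$ on $I\times\R$;
\item[(ii)] every translate $\sigma(u+\cdot)$, $u\in\R$, equals $\Sigma(\vartheta,\cdot)$ for some $\vartheta\in I$.
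\end{description}
\end{definition}

The functions $\tanh x$ and $x/\sqrt{1+x^2}$ have this property. Take $I=[-\pi/2,\pi/2]$ and, respectively,
\[
\Sigma(\vartheta,a)=\frac{\sin\vartheta+\tanh a}{1+\sin\vartheta\tanh a},
\qquad
\Sigma(\vartheta,a)=\frac{\sin\vartheta+a\cos\vartheta}{\sqrt{\cos^2\vartheta+(\sin\vartheta+a\cos\vartheta)^2}}.
\]
The translate by $u$ corresponds to $\sin\vartheta=\tanh u$ in the first case and to $\tan\vartheta=u$ in the second. The endpoints of $I$ give the constants $\pm1$.

\section{Analytic families of reservoir systems}\label{s:families}

In this section $Z$ is an arbitrary set, $X:=[-1,1]^N$, and $\Theta\subset\R^p$ is a compact set of parameters. We put $\Pi:=X\times\Theta$. The {\bfi complex $\delta$-neighborhood} of a subset of $\R^P$ is the set of points of $\mathbb C^P$ at distance less than $\delta$ from it.

\begin{definition}\label{family}
An {\bfi analytic family} with constant $r\in(0,1]$ is a collection of real analytic maps $F_z:\R^N\times\R^p\to\R^N$, $z\in Z$, such that:
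\begin{description}
\item[(i)] $F_z(\Pi)\subset X$, and $\|D_xF_z\|_2\le r$ on $\Pi$;
\item[(ii)] for some $\eta>0$, the maps $F_z$ extend holomorphically to the complex $\eta$-neighborhood of $\Pi$, with a bound that does not depend on $z$.
\end{description}
\end{definition}

For a word $w=w_1\cdots w_k$, let $x_w(\xi,\theta)$ be the state obtained from $\xi$ by applying $F_{w_1}(\cdot,\theta),\ldots,F_{w_k}(\cdot,\theta)$ in this order. For the empty word, $x_\emptyset(\xi,\theta)=\xi$. Each $x_w$ is real analytic on $\R^{N+p}$. A {\bfi response} of the family is a function on words of the form
\[
y(w)=Wx_w(\pi),\qquad \pi=(\xi,\theta)\in\Pi,
\]
where $W$ is any row vector. We write $\osc y:=\sup_{w,w'}|y(w)-y(w')|$.

\begin{theorem}\label{general}
For each analytic family with constant $r\in(0,1]$ there are $K,\nu>0$ with the following properties.
\begin{description}
\item[(i)] {\bf Decay:} for every response $y$, every $k\ge1$, every word $w$ of length $k-1$, and every $z\in Z$,
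\[
|y(zw)-y(w)|\le Kk^\nu r^k\osc y.
\]
\item[(ii)] {\bf Counting:} let $T\ge1$ be an integer and let $0<\epsilon\le1$. Consider a set of responses with $\sup|y|\le1$, any two of which differ by at least $\epsilon$ at some word of length at most $T$. This set has at most $(KT/\epsilon)^\nu$ elements.
\end{description}
\end{theorem}

We need two lemmas. The first one says that the domain of holomorphy of $x_w$ shrinks only polynomially with the length of $w$. It is proved in Appendix \ref{a:tube}.

\begin{lemma}\label{tube}
There are $c\in(0,1]$ and $B>0$ such that the following holds for all $k\ge1$. On the complex $c/k^2$-neighborhood of $\Pi$, the maps $x_w$ with $w$ of length at most $k$ are holomorphic and bounded by $B$. On the same set, $\|x_{zw}-x_w\|\le Br^k$ whenever $z\in Z$ and $w$ has length $k-1$.
\end{lemma}

The second lemma rests on two classical theorems.
\begin{itemize}
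\item {\bf Frisch's theorem} \cite{Frisch}. The ring of germs of real analytic functions along a closed cube in $\R^P$ is Noetherian.
\item {\bf Malgrange's theorem} (\cite[Chapter VI]{Malgrange}, \cite[Chapitre VI]{Tougeron}). If $\Omega\subset\R^P$ is open and $g_1,\ldots,g_m:\Omega\to\R^N$ are real analytic, then $\sum_jC^\infty(\Omega)g_j$ is closed in the Fr\'echet space $C^\infty(\Omega)^N$.
\end{itemize}

\begin{lemma}\label{division}
Let $\Pi\subset\R^P$ be compact and let $\mathcal F$ be a nonempty set of real analytic maps $\R^P\to\R^N$. There are $g_1,\ldots,g_m\in\mathcal F$, an integer $\ell$, and $K_0>0$ with the following property. Suppose that $f\in\mathcal F$ extends holomorphically, with bound $B>0$, to the complex $\delta$-neighborhood of $\Pi$, where $0<\delta\le1$. Then
\[
f=a_1g_1+\cdots+a_mg_m\quad\text{on }\Pi,
\]
for functions $a_j:\Pi\to\R$ whose supremum norms and Lipschitz constants are at most $K_0\delta^{-\ell}B$.
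\end{lemma}

\noindent\textbf{Proof of the lemma.\ \ }
Choose closed cubes $Q'$ and $Q$ with $\Pi\subset Q'\subset\Omega:=\operatorname{int}Q$. By Frisch's theorem, the module generated by $\mathcal F$ over the ring of analytic germs along $Q$ is generated by finitely many elements $g_1,\ldots,g_m\in\mathcal F$. Hence every $f\in\mathcal F$ lies in the image $\mathcal G$ of the continuous linear map
\[
C^\infty(\Omega)^m\longrightarrow C^\infty(\Omega)^N,\qquad a\longmapsto\textstyle\sum_ja_jg_j.
\]
By Malgrange's theorem $\mathcal G$ is a Fr\'echet space, so this map is open onto $\mathcal G$. The image of $\{a:\|a\|_{C^1(Q')}<1\}$ is thus a neighborhood of zero in $\mathcal G$. By homogeneity, there are a compact set $Q''\subset\Omega$, an integer $\ell$, and $K_1>0$ such that, for all $b>0$, every $\varphi\in\mathcal G$ with $\|\varphi\|_{C^\ell(Q'')}\le b$ has a preimage $a$ with $\|a\|_{C^1(Q')}\le K_1b$.

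Let now $f$, $B$, and $\delta$ be as in the statement. Mollifying an indicator function gives a smooth function $\chi$ that equals one on $\Pi$, is supported in the real $\delta/2$-neighborhood of $\Pi$, and satisfies $|\partial^\alpha\chi|\le K_\alpha\delta^{-|\alpha|}$. The product $\chi f$ belongs to $\mathcal G$. Cauchy's estimates on the support of $\chi$ and the Leibniz rule give $\|\chi f\|_{C^\ell(Q'')}\le K_2\delta^{-\ell}B$. Therefore $\chi f=\sum_ja_jg_j$ with $\|a\|_{C^1(Q')}\le K_1K_2\delta^{-\ell}B$. Since $Q'$ is convex and $\chi=1$ on $\Pi$, the claim follows. \quad$\blacktriangledown$

\medskip

\noindent\textbf{Proof of the theorem.\ \ }
Apply Lemma \ref{division} to the set $\mathcal F$ of all the differences $x_w-x_{w'}$. Given a response $y(w)=Wx_w(\pi)$, define $\beta_j:=Wg_j(\pi)$ for $j=1,\ldots,m$. Each generator $g_j$ is itself a difference of two states, and so
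\begin{equation}\label{beta}
|\beta_j|\le\osc y,
\end{equation}
no matter how large $W$ is.

\medskip

\noindent\textbf{Proof of part (i).}
By the two lemmas, $x_{zw}-x_w=\sum_ja_jg_j$ on $\Pi$, with $|a_j|\le K_0(k^2/c)^\ell Br^k$. Evaluating at $\pi$ and applying $W$ gives $y(zw)-y(w)=\sum_ja_j(\pi)\beta_j$. Now use \eqref{beta}.

\medskip

\noindent\textbf{Proof of part (ii).}
For each word $w$ of length at most $T$, the two lemmas give $x_w-x_\emptyset=\sum_ja_{w,j}g_j$ on $\Pi$. The functions $a_{w,j}$ do not depend on the response, and their supremum norms and Lipschitz constants are at most $2BK_0(T^2/c)^\ell$. With $\beta_0:=y(\emptyset)$ we obtain
\begin{equation}\label{representation}
y(w)=\beta_0+\sum_{j=1}^ma_{w,j}(\pi)\beta_j.
\end{equation}
If $\sup|y|\le1$, the point $(\pi,\beta_0,\ldots,\beta_m)$ lies in the fixed bounded set $\Pi\times[-2,2]^{m+1}$. On this set the right-hand side of \eqref{representation} is Lipschitz with constant $K_3T^{2\ell}$, uniformly in $w$. Responses that are separated as in the statement thus give points at mutual distance at least $\epsilon/(K_3T^{2\ell})$. A volume comparison bounds their number by $(K_4T^{2\ell}/\epsilon)^{N+p+m+1}$. \quad$\blacksquare$

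\section{The price of the contraction condition}\label{s:price}

We now specialize Theorem \ref{general} to ESNs.

\begin{theorem}\label{esn theorem}
Fix $N$ and consider one of the following two settings.
\begin{description}
\item[(a)] $\sigma$ is analytic up to saturation, $Z$ is finite, and $C$, $\zeta$, $W$ are arbitrary.
\item[(b)] $\sigma$ is real analytic, $Z$ is compact, $W$ is arbitrary, and only networks with $\|C\|_2,\|\zeta\|\le R$ are admitted, for a fixed $R$.
\end{description}
Then:
\begin{description}
\item[(i)] For each $r\in(0,1)$ there are $K,\nu>0$ such that all the admitted $H\in\cE_\sigma(N,r)$ satisfy
\[
\omega_k(H)\le Kk^\nu r^k\,\omega_0(H),\qquad k\ge1.
\]
\item[(ii)] There are $K,\nu>0$ such that the following holds for each past $\bz^*$, each $T\ge1$, and each $\epsilon\in(0,1]$. Consider a set of admitted $H\in\cE_\sigma(N)$ with $\|H\|_\infty\le1$, any two of which differ by at least $\epsilon$ at some past $\bz^*w$ with $w$ of length at most $T$. This set has at most $(KT/\epsilon)^\nu$ elements.
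\end{description}
In setting {\bf(a)} the constants depend on $Z$ only through its cardinality.
\end{theorem}

\noindent\textbf{Proof.\ \ }
Let $0<r\le1$. In setting {\bf(a)}, let $\Theta$ consist of the pairs $(A,\vartheta)$ with $L_\sigma\|A\|_2\le r$ and $\vartheta\in I^{Z\times\{1,\ldots,N\}}$, and define
\[
F_z(x,A,\vartheta)_i:=\Sigma\left(\vartheta_{z,i},(Ax)_i\right).
\]
Condition {\bf(i)} of Definition \ref{family} follows from Definition \ref{saturation}. Condition {\bf(ii)} holds because there are finitely many maps and they are real analytic. Every ESN with $L_\sigma\|A\|_2\le r$ belongs to this family: choose $\vartheta_{z,i}$ to represent the translate of $\sigma$ by $(Cz+\zeta)_i$.

In setting {\bf(b)}, take $\theta=(A,C,\zeta)$ and $F_z(x,\theta):=\sigma(Ax+Cz+\zeta)$. Condition {\bf(ii)} now holds because the arguments of $\sigma$ range over a fixed compact interval, near which $\sigma$ is holomorphic.

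Given a network with functional $H$, let $\xi$ be its state after the past $\bz^*$. Then $y(w):=H(\bz^*w)$ is a response, with $\osc y\le\omega_0(H)$ and $\sup|y|\le\|H\|_\infty$. Part {\bf(ii)} is hence Theorem \ref{general}{\bf(ii)} for the family with $r=1$.

For part {\bf(i)}, the continuity of $H$ gives $H(\bz)=\lim_{j\to\infty}y(z_{-j+1}\cdots z_0)$. Telescoping and Theorem \ref{general}{\bf(i)} yield
\[
|H(\bz)-y(z_{-k+1}\cdots z_0)|\le\sum_{j>k}Kj^\nu r^j\omega_0(H)\le K'k^\nu r^k\omega_0(H).
\]
Apply this to two pasts that have the same $k$ most recent entries. \quad$\blacksquare$

\medskip

In the rest of this section $Z=[-1,1]$. An approximation on this input set is also an approximation on binary inputs, so setting {\bf(a)} applies and no weight needs to be restricted. The first consequence is that, for a fixed size and contraction constant, slow linear filters are out of reach.

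\begin{corollary}\label{leaky}
Let $\sigma$ be analytic up to saturation, let $0<r<1$, and let $H_\lambda(\bz):=(1-\lambda)\sum_{k\ge0}\lambda^kz_{-k}$ be the leaky integrator, which has norm one. For every $N$, the distance from $H_\lambda$ to $\cE_\sigma(N,r)$ is positive when $r<\lambda<1$, and it tends to one as $\lambda\to1$.
\end{corollary}

\noindent\textbf{Proof.\ \ }
The zero functional shows that the distance is at most one. Suppose that $H\in\cE_\sigma(N,r)$ and $\|H-H_\lambda\|_\infty=\epsilon\le1$. On binary inputs we have $\omega_0(H)\le4$ and $\omega_k(H)\ge2\lambda^k-2\epsilon$. Hence $\epsilon\ge\lambda^k-2Kk^\nu r^k$ for all $k\ge1$, and both claims follow. \quad$\blacksquare$

\medskip

The next result allows the contraction constant to come arbitrarily close to one.

\begin{theorem}\label{gap}
Let $\sigma$ be analytic up to saturation.
\begin{description}
\item[(i)] For every $N$ and every $\epsilon\in(0,1)$, there is a two-neuron ESN with the echo state and fading memory properties whose functional $G$ satisfies
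\[
\|G\|_\infty\le1\qquad\text{and}\qquad\dist\left(G,\cE_\sigma(N)\right)\ge\epsilon.
\]
\item[(ii)] Let $N_1,N_2,\ldots$ be any positive integers and let $\epsilon_j:=4^{-j}/3$. There is a fading memory functional $H$ such that, for every $j$, some ESN with $2j$ neurons and the echo state property is within $\epsilon_j$ of $H$, while $\dist(H,\cE_\sigma(N_j))>\epsilon_j$.
\end{description}
The lower bounds remain true when the distances are measured on binary inputs only.
\end{theorem}

\noindent\textbf{Proof.\ \ (i)}
We prove slightly more: for any bounded functional $S$, the network can be chosen so that $\dist(S+G,\cE_\sigma(N))\ge\epsilon$ on binary inputs. Fix $0<\alpha<\min\{1,1/L_\sigma\}$ and consider
\[
x^1_t=\sigma(\alpha x^1_{t-1}+z_t),\qquad x^2_t=\sigma\left(M(x^1_{t-1}-\gamma)\right),\qquad G_\gamma(\bz):=x^2_0.
\]
For $D=\operatorname{diag}(1,\kappa)$ with $\kappa>0$ small, the reservoir matrix satisfies $L_\sigma\|DAD^{-1}\|_2<1$. The reservoir map is then a contraction in the norm $\|Dx\|$, and \cite[Theorem 3.1(ii)]{GO} gives the echo state and fading memory properties.

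Being analytic, monotone, and nonconstant, $\sigma$ is injective. Since $\alpha<1$, on binary inputs $x^1_t$ determines first $z_t$ and then $x^1_{t-1}$. Fix a binary past $\bz^*$. The $2^T$ binary words of length $T$, appended to $\bz^*$, therefore produce $2^T$ distinct values of $x^1$. Choose one threshold $\gamma$ below all these values and one in each gap between consecutive values. If $M$ is large enough, any two of the resulting $2^T$ functionals $G_\gamma$ differ by at least $1+\epsilon$ at some past $\bz^*w$, with $w$ binary of length $T+1$.

Suppose that each $S+G_\gamma$ is at distance less than $\epsilon$ from some $H_\gamma\in\cE_\sigma(N)$ on binary inputs. The $H_\gamma$ are then bounded by $b:=\|S\|_\infty+2$ on those inputs, and they differ pairwise by at least $1-\epsilon$ at pasts of the same form. Theorem \ref{esn theorem}{\bf(ii)}, applied to the functionals $H_\gamma/b$, gives
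\[
2^T\le\left(\frac{Kb(T+1)}{1-\epsilon}\right)^{\nu},
\]
which is false for large $T$.

\medskip

\noindent\textbf{(ii)}
Put $S_0:=0$. Given $S_{j-1}$, apply the statement just proved with $S=4^jS_{j-1}$, $N=N_j$, and $\epsilon=3/4$. Call the resulting functional $G_j$ and set $S_j:=S_{j-1}+4^{-j}G_j$. Then $\dist(S_j,\cE_\sigma(N_j))\ge\frac344^{-j}>2\epsilon_j$, and $S_j$ is realized by $j$ uncoupled two-neuron networks. The uniform limit $H$ of the $S_j$ is continuous and satisfies $\|H-S_j\|_\infty\le\epsilon_j$. The triangle inequality finishes the proof. \quad$\blacksquare$

\medskip

This argument does not say how large the weight $M$ must be. For tanh, and if the whole input interval is used, a different argument gives an explicit version of part {\bf(i)}. It is presented in Appendix \ref{a:explicit}.

\begin{proposition}\label{explicit}
Let $G_M(\bz):=\tanh\left(M(z_0-\tanh z_{-1})\right)$, $M>0$, which is the functional of a two-neuron tanh network with a nilpotent reservoir matrix. If some $H\in\cE_{\tanh}(N)$ satisfies $\|H-G_M\|_\infty\le1/2$ on $[-1,1]^{\Zm}$, then $M\le K N^32^N$, where $K$ is an absolute constant.
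\end{proposition}

\section{Contracting networks with very long memory}\label{s:horizon}

In this section the inputs are binary, and we abbreviate the letters $\pm1$ to $\pm$. The {\bfi memory horizon} of $N$ neurons with contraction constant $r$ is
\[
\cM_\sigma(N,r):=\sup\left\{k\ :\ \omega_k(H)\ge\tfrac12\omega_0(H)>0\text{ for some }H\in\cE_\sigma(N,r)\right\}.
\]

\begin{theorem}\label{horizon}
Let $0<r<1$.
\begin{description}
\item[(i)] If $\sigma$ is analytic up to saturation, then $\cM_\sigma(N,r)<\infty$ for every $N$, and $\cM_\sigma(24d+8,r)\ge2^d$ for every $d\ge1$.
\item[(ii)] If $\sigma(x)=x/\sqrt{1+x^2}$, then the finite-valued function $N\mapsto\cM_\sigma(N,r)$ is not bounded above by any primitive recursive function.
\item[(iii)] If $\sigma(x)=\max\{-1,\min\{1,x\}\}$, then $\cM_\sigma(2,r)=\infty$.
\end{description}
\end{theorem}

The examples are easier to describe when each letter has its own network. A {\bfi register system} with $m$ units is a recursion $\xi_t=\Phi_{z_t}(\xi_{t-1})$ in a space $\R^P$, where
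\[
\Phi_\pm(\xi)=e_\pm+E_\pm\,\sigma(G_\pm\xi+b_\pm)
\]
and the matrices $G_\pm$ have $m$ rows. We call $G_\pm$ the inner weights and $e_\pm$, $E_\pm$ the outer weights. The next lemma is proved in Appendix \ref{a:registers}, by means of the internal approximation property of \cite{GO}.

\begin{lemma}\label{registers}
Fix $r$, $m$, $P$, and a bound on the inner weights. If the outer weights are small enough, then the maps $\Phi_\pm$ are contractions and the following holds. Let $H(\bz)$ be one coordinate of $\xi_0$ in the unique bounded solution. Suppose that $H\ge0$, that $H\not\equiv0$, and that $H(\bz)=0$ whenever $z_t=-1$ for all $t\le-k$. Then $\cM_\sigma(2m+2,r)\ge k$.
\end{lemma}

We also need a result from complexity theory. A {\bfi reset program} is a finite directed graph with an initial and a final vertex, together with finitely many counters $c_i$. Each edge carries one instruction: increase some $c_i$ by one, decrease some $c_i$ by one, set some $c_i$ to zero, or do nothing. A path from the initial vertex, started with all counters at zero, is {\bfi legal} if it never decreases a counter whose value is zero. It is {\bfi accepting} if, in addition, it ends at the final vertex. The size of the program is the total number of vertices, edges, and counters.

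The existence of an accepting path cannot be decided in primitive recursive time. This is the coverability problem for reset Petri nets \cite{Schnoebelen}; the initial and target markings are accounted for by initial increments and final decrements. Let $\Lambda(s)$ be the largest length of a shortest accepting path, over all the programs of size at most $s$ that have one. A primitive recursive bound on $\Lambda$ would allow us to decide the problem by exhaustive search. Hence {\it $\Lambda$ has no primitive recursive upper bound}.

\medskip

\noindent\textbf{Proof of the theorem.\ \ }
We begin with two observations that serve for both {\bf(i)} and {\bf(ii)}. A bounded nonconstant function on $\R$ is not concave, so there are $u\in\R$ and $\eta>0$ such that $\sigma''>0$ on $[u,u+2\eta]$. Three units compute the {\bfi gate}
\[
g(a,b):=\sigma(u+a+b)-\sigma(u+a)-\sigma(u+b)+\sigma(u)=\int_0^a\!\!\int_0^b\sigma''(u+v+v')\,dv'\,dv.
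\]
It vanishes whenever $ab=0$, it is positive on $(0,\eta]^2$, and $|g|\le4$.

Second, our register systems will satisfy $\Phi_-(0)=0$. For a past with finitely many letters $+$, the state is then zero until the first of them arrives. Such pasts are dense and the state depends continuously on the past, so it suffices to check the hypotheses of Lemma \ref{registers} on them.

\medskip

\noindent\textbf{Proof of part (i).}
Finiteness follows from Theorem \ref{esn theorem}{\bf(i)}. For the lower bound, consider Boolean variables $p_1,\ldots,p_d$ and $q_0,\ldots,q_d$. Initially $q_0$ is true and all the others are false. They are updated simultaneously by
\[
q_0'=q_0,\qquad p_j'=p_j\ \mathrm{xor}\ q_{j-1},\qquad q_j'=p_j\ \mathrm{and}\ q_{j-1},\qquad 1\le j\le d.
\]
The variable $q_j$ is true one step after every second time at which $q_{j-1}$ is true. Hence $q_d$ is true at some time, but not before $2^d$ updates have been made.

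Represent each variable by two registers, one for each truth value. The register of the current value is positive and the other one is zero. Fix a small $\tau>0$. Let $\Phi_+$ be the constant map that loads the initial values, with $\tau$ as the positive number. The map $\Phi_-$ performs one update, as follows.

For each $j$, apply the gate to the four pairs made of a register of $p_j$ and a register of $q_{j-1}$. Exactly one of these gates is positive and the other three vanish. Each new register of $p_j$ or $q_j$ is $\tau$ times the sum of the gates that the truth table assigns to it. The register $a$ that stands for ``$q_0$ is true'' is replaced by $\tau g(a,a)$, and its partner by zero.

For small $\tau$ all the registers remain in $[0,\eta]$, so the representation is preserved. The system has $12d+3$ units, fixed inner weights, and outer weights of order $\tau$, and $\Phi_-(0)=0$. The register for ``$q_d$ is true'' can be positive only if the last letter $+$ occurred at a time $t\le-2^d$. Lemma \ref{registers} thus applies with $k=2^d$.

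\medskip

\noindent\textbf{Proof of part (ii).}
Take a reset program of size at most $s$ whose shortest accepting path has length $\Lambda(s)$. By inserting vertices and idle edges, we may assume that at most two edges leave each vertex. The size remains $O(s)$, there is still an accepting path, and all accepting paths have length at least $\Lambda(s)$.

\smallskip

\noindent{\it Step 1: commuting neurons.}
For $\lambda>1$ define
\[
\phi_\lambda(x):=\frac{1}{\sqrt{\lambda-1}}\,\sigma\left(\sqrt{1-1/\lambda}\;x\right)=\frac{x}{\sqrt{\lambda+(\lambda-1)x^2}}.
\]
This map uses a single unit, its inner weight is less than one, and its outer weight tends to zero as $\lambda\to\infty$. We have $\phi_\lambda(0)=0$ and, for $x>0$,
\begin{equation}\label{flow}
0<\phi_\lambda(x)<x,\qquad 1+\phi_\lambda(x)^{-2}=\lambda\left(1+x^{-2}\right).
\end{equation}

\smallskip

\noindent{\it Step 2: counters.}
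Fix a large $\mu>1$. A {\bfi token} is a vector that consists of a flag $f\ge0$, a reference value $v>0$, and one number $x_i>0$ for each counter. It represents the integers $c_i$ if
\begin{equation}\label{encoding}
1+x_i^{-2}=\mu^{c_i}\left(1+v^{-2}\right)\quad\text{for all }i.
\end{equation}
In that case $v-x_i$ has the sign of $c_i$. The initial token has all its entries equal to $1/\mu$, and so it represents zero counters. An instruction acts on a token by applying $\phi_{\mu^2}$ to every entry, with the following exceptions:
\begin{center}
\begin{tabular}{ll}
increase $c_i$: & $x_i'=\phi_{\mu^3}(x_i)$;\\[2pt]
decrease $c_i$: & $x_i'=\phi_{\mu}(x_i)$ \ and \ $f'=\mu^{-1}g(f,v-x_i)$;\\[2pt]
set $c_i$ to zero: & $x_i'=\phi_{\mu^2}(v)$.
\end{tabular}
\end{center}
By \eqref{flow}, these rules preserve \eqref{encoding} for the updated counters, which for this purpose are allowed to become negative. All the entries remain at most $4/\mu$, which we take to be smaller than $\eta$.

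Along a legal path the flag stays positive, because $v-x_i>0$ at each decrement of $c_i$. At the first illegal decrement we have $v-x_i=0$, so the flag becomes zero, and it remains zero afterwards. Thus {\it the flag is positive if the instructions executed so far are legal, and it is zero otherwise}. Note also that each rule sends the zero vector to zero.

\smallskip

\noindent{\it Step 3: reading a path from the input.}
We form a deterministic automaton with a partial transition function. Its {\bfi program states} are the vertices of the program and one midpoint for each edge. At a vertex, the letter selects one of the at most two outgoing edges; the automaton moves to its midpoint and executes its instruction. At a midpoint, the letter $-$ leads to the end vertex of the edge, and the letter $+$ has no transition. There are two more states $s_0$ and $s_1$, whose only transitions are
\[
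s_0\xrightarrow{\ +\ }s_1\xrightarrow{\ -\ }\text{initial vertex}.
\]
The transitions for which no instruction has been specified carry the idle one.

The register system has one block of registers $(f,v,(x_i))$ for each state. Under $\Phi_\pm$, the new content of a block is the sum, over all the transitions with the letter $\pm$ that enter its state, of the corresponding rule applied to the source block. In addition, $\Phi_+$ writes the initial token in the block of $s_0$. In particular, $\Phi_-(0)=0$.

Starting from zero, tokens move along transitions and disappear when no transition is available. Empty blocks contribute nothing to the sums. We claim that two tokens are never added together. This is clear for $s_0$ and $s_1$. A token enters the program states at time $t$ exactly when the letters at the times $t-2,t-1,t$ are $+,+,-$. Any token that entered earlier did so on a letter $-$, and hence no later than $t-3$. No token can read $+,+$ within the program states, so the earlier token has disappeared by time $t-1$. The program states therefore hold at most one token at any time, which proves the claim.

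\smallskip

\noindent{\it Step 4: conclusion.}
Let $H$ be the flag in the block of the final vertex. It is nonnegative. It is positive after the word $++-$ followed by the code of an accepting path. Conversely, it is positive only if a token has followed an accepting path, and such a token was created by a letter $+$ at a time $t\le-2\Lambda(s)$.

The system has $O(s)$ transitions, each of which uses $O(s)$ units. Its inner weights are bounded independently of $\mu$, and its outer weights tend to zero as $\mu\to\infty$. Lemma \ref{registers} gives
\[
\cM_\sigma(Ks^2,r)\ge\Lambda(s)
\]
for an absolute integer constant $K$. A primitive recursive bound on $\cM_\sigma(\cdot,r)$ would thus give one on $\Lambda$.

\medskip

\noindent\textbf{Proof of part (iii).}
Let $a:=r/2$ and $k\ge1$, and consider
\[
x^1_t=\sigma(ax^1_{t-1}+z_t+1),\qquad x^2_t=\sigma(ax^1_{t-1}+1-a^k),\qquad H(\bz):=x^2_0.
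\]
Here $\|A\|_2=\sqrt2\,a\le r$. The letter $+$ sets $x^1$ to one and the letter $-$ multiplies it by $a$. Let $j\ge1$ be minimal with $z_{-j}=1$, and put $j=\infty$ if there is no such index. Then $H(\bz)=1-a^k+\min\{a^j,a^k\}$. The minimum of $H$ is attained at the past with no letter $+$, and the maximum at the past whose only letter $+$ is at time $-k$. Hence $\omega_k(H)=\omega_0(H)>0$, and $k$ was arbitrary. \quad$\blacksquare$

\begin{remark}
\normalfont
Part {\bf(iii)} shows that Theorem \ref{esn theorem}{\bf(i)}, unlike the universality theorem of \cite{GO}, does not extend to all continuous squashing functions. Two questions are left open. We do not know whether the memory horizon of tanh networks has an elementary upper bound, since the proof of part {\bf(ii)} depends on the algebraic identity \eqref{flow}. We also do not know whether \eqref{main} holds when the inputs fill an interval and, at the same time, $C$ and $\zeta$ are unrestricted.
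\end{remark}

\section{Appendices}

\subsection{Proof of Proposition \ref{universal}}

For a bounded, nonconstant, Lipschitz activation, the proof of \cite[Theorem 2.1]{GonO} approximates every fading memory functional by ESNs whose reservoir matrix is strictly lower triangular. Take such a network, with $N$ neurons, and replace neuron $i$ by $m_i:=m^{N-i}$ copies that have its input weights and its shift. Give the weight $A_{ij}/m_j$ to the connection from each copy of $j$ to each copy of $i$, and the readout weight $W_i/m_i$ to each copy of $i$. Every copy has the same state as the original neuron, so the functional does not change. The block $(i,j)$ of the new reservoir matrix has norm $|A_{ij}|\sqrt{m_i/m_j}$. Since $A_{ij}=0$ unless $j<i$, the whole matrix has norm at most $m^{-1/2}\sum_{i,j}|A_{ij}|$. This tends to zero as $m\to\infty$. \quad$\blacksquare$

\subsection{Proof of Lemma \ref{tube}}\label{a:tube}

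By Cauchy's estimates we may assume, after reducing $\eta$, that the first and second differentials of all the maps $F_z$ are bounded by some $L\ge1$ on the complex $\eta$-neighborhood of $\Pi$. Put
\[
\rho_0:=\min\left\{\frac\eta2,\frac r{2L}\right\},\qquad\rho:=\frac{\rho_0}k,\qquad c:=\frac{\rho_0}{6L},\qquad\delta:=\frac c{k^2}.
\]
Let $X_\rho$ be the complex $\rho$-neighborhood of $X$, which is convex. Let $(\xi,\theta)$ be a complex point at distance less than $\delta$ from some $(\xi',\theta')\in\Pi$. A real matrix has the same spectral norm over $\R$ and over $\mathbb C$. Therefore
\[
\|D_xF_z(x,\theta)\|_2\le r+2L\rho\le r(1+1/k),\qquad x\in X_\rho,
\]
and $F_z(\cdot,\theta)$ is Lipschitz on $X_\rho$ with this constant.

Feed one word of length at most $k$ to the systems determined by $(\xi,\theta)$ and by $(\xi',\theta')$, and let $d_j$ be the distance between their states after $j$ letters. The second orbit remains in $X$. We have $d_0<\delta$, and $d_{j+1}\le(1+1/k)d_j+L\delta$ as long as $d_j<\rho$. By induction,
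\[
d_j\le(1+1/k)^j(1+jL)\delta\le2\mathrm ekL\delta<\rho,\qquad j\le k.
\]
The first orbit thus stays in $X_\rho$. This proves that $x_w$ is holomorphic and bounded as claimed.

Finally, $x_{zw}(\xi,\theta)$ and $x_w(\xi,\theta)$ are the images of $F_z(\xi,\theta)$ and of $\xi$ under the same $k-1$ maps, and both orbits stay in $X_\rho$. Their distance is hence at most $\mathrm e\,r^{k-1}\operatorname{diam}X_{\rho_0}$. \quad$\blacksquare$

\subsection{Proof of Proposition \ref{explicit}}\label{a:explicit}

We use the following inequality of Borwein and Erd\'elyi \cite{BE}. If $P(s)=a_0+\sum_{j=1}^ma_j\mathrm e^{\lambda_js}$ has real coefficients and real exponents, then for $\alpha<s<\beta$,
\[
|P'(s)|\le\frac{2m-1}{\min\{s-\alpha,\beta-s\}}\,\max_{[\alpha,\beta]}|P|.
\]

When the inputs before time zero are fixed, $H$ is a function of $s=z_0$ of the form
\[
f(s)=\sum_{i=1}^NW_i\tanh v_i(s),\qquad v_i(s)=C_is+\zeta_i+a_i,
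\]
where $|a_i|=|(A\bx_{-1})_i|\le\sqrt N\le N$. Let $h:=1/(20N^3)$, and call the index $i$ steep if $|C_i|h>1/N$. For a steep index, the interval on which $|C_is+\zeta_i|\le2N$ has length less than $4N^2h$. The points within $h$ of one of these intervals form a set of measure at most $N(4N^2+2)h<1$. Choose $s_0\in[-1/2,1/2]$ outside this set, and then fix earlier inputs with $\tanh z_{-1}=s_0$. On $J:=[s_0-h,s_0+h]$, each steep $v_i$ has constant sign and $|v_i|\ge N$.

Put $Q_i:=1+\mathrm e^{-2|v_i|}$ if $i$ is steep and $Q_i:=\cosh v_i/\cosh v_i(s_0)$ otherwise. In both cases $|\log Q_i|\le1/N$ on $J$, and $Q_i$ and $Q_i\tanh v_i$ are combinations of the same two real exponentials there. Hence $P:=f\prod_iQ_i$ agrees on $J$ with a real exponential sum that has at most $2^N$ terms, and $|P|\le3\mathrm e/2$ on $J$.

If $M\le2/h$ there is nothing to prove. Otherwise, the values $P(s_0\pm1/M)$ have opposite signs and modulus at least $c_0:=(\tanh1-1/2)/\mathrm e>0$. By the mean value theorem, $|P'|\ge c_0M$ at some point within $h/2$ of $s_0$. The inequality above yields $c_0M\le2^{N+1}\cdot(2/h)\cdot(3\mathrm e/2)$, as required. \quad$\blacksquare$

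\subsection{Proof of Lemma \ref{registers}}\label{a:registers}

The maps $\Phi_\pm$ have Lipschitz constants at most $L_\sigma\|E_\pm\|_2\|G_\pm\|_2$, so they are contractions when the outer weights are small. Let $\mathbf 1\in\R^m$ be the vector of ones and put $h_\pm:=e_\pm-E_\mp\mathbf 1$. For $\bx=(\bx^+,\bx^-,x^0,x^1)\in\R^{2m+2}$ define
\[
E\bx:=E_+\bx^++E_-\bx^-+\tfrac12(h_++h_-)x^0+\tfrac12(h_+-h_-)x^1.
\]
For $M>0$ consider the ESN
\[
\bx^\pm_t=\sigma\left(G_\pm E\bx_{t-1}+b_\pm+M(1\mp z_t)\mathbf 1\right),\qquad x^0_t=\sigma(M),\qquad x^1_t=\sigma(Mz_t).
\]
Its reservoir matrix does not depend on $M$, and it satisfies $L_\sigma\|A\|_2\le r$ when the outer weights are small enough.

As $M\to\infty$, the reservoir maps converge uniformly on $[-1,1]^{2m+2}\times\{-1,1\}$ to a contraction $F$. Under $F$, the letter $+$ produces $\bx^+=\sigma(G_+E\bx+b_+)$, $\bx^-=\mathbf 1$, and $x^0=x^1=1$. The letter $-$ exchanges the roles of the two groups and produces $x^0=1$ and $x^1=-1$. In both cases $EF(\bx,\pm1)=\Phi_\pm(E\bx)$. Thus $E$ carries the solution of the limit system to the bounded solution of the register system.

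By \cite[Theorem 3.1(iii)]{GO}, the state filters of the ESNs converge uniformly to the state filter of $F$. Taking the appropriate row of $E$ as the readout, we conclude that $H$ is a uniform limit of elements of $\cE_\sigma(2m+2,r)$.

Take now a past at which $H$ is maximal, and replace its entries at the times $t\le-k$ by $-1$. The value of $H$ drops to zero, so $\omega_k(H)=\omega_0(H)>0$. Both quantities are continuous in the supremum norm. Every sufficiently close approximant $\widetilde H$ therefore satisfies $\omega_k(\widetilde H)\ge\frac12\omega_0(\widetilde H)>0$. \quad$\blacksquare$

\end{document}
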